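# Regret preferences identify populations with unknown rewards, discount factors and noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Knox et al. proved that preferences generated by the regret of trajectory segments identify the optimal policies of the reward function behind them. Their theorem concerns one reward function, whereas real preference data are pooled from people who disagree. We extend it to an unknown population in which every annotator has their own reward function, discount factor and noise model, and gives one anonymous binary label. In recurrent tasks with analytic noise, we prove that the pooled preferences determine the joint distribution of discount factors and normalized advantage functions up to one explicit ambiguity. That ambiguity disappears if the task can terminate, and the distribution of optimal policies is then identified. If segments may span several episodes, the distribution of optimal policies is also identified for undiscounted and noiseless annotators. For $K$ Boltzmann annotators with a known discount factor, segments of length $\Theta(\log K)$ are necessary and, under a nondegeneracy condition, sufficient. The partial return model fails to identify populations at every segment length.

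## 1 Introduction

A preference model describes how a person's reward function produces their choices between trajectory segments. Knox et al. (2022) proposed that these choices depend on each segment's **regret** instead of its partial return. Their main result, Theorem 3.1 of that paper, says that exhaustive regret-based preferences determine the set of optimal policies. Later work studied how to learn advantages and policies from such preferences (Knox et al., 2024; Hejna et al., 2024), and what other models identify (Skalse et al., 2023; Marklund and Van Roy, 2024). In each case one reward function generates all the labels. Knox et al. pool labels from 50 subjects, and they leave annotators with different preferences as an open problem.

Pooling is known to lose information. A single Bradley–Terry model fitted to pooled labels computes the Borda rule (Siththaranjan et al., 2024). With finitely many unstructured alternatives and one label per person, even the alternative with the highest mean utility is unidentified (Gölz et al., 2025). For linear utilities, Ge et al. (2026) show that one comparison per person yields the first moment of the population but not the second.

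The closest positive results concern random coefficients in binary choice. Ichimura and Thompson (1998) and Gautier and Kitamura (2013) identify the distribution of coefficients when the covariates have full support and the coefficients lie in a hemisphere. Fox et al. (2012) treat the logit link with an open set of covariates, and Gaillac and Gautier (2021) allow more limited supports. All of these take the covariates as observed. Here the covariates are discounted visit counts, which depend on each annotator's unobserved discount factor. They also form a countable set constrained by the dynamics, and the links are unknown.

An example shows why regret helps. Suppose that half of a population wants to go left and half wants, just as strongly, to go right. Under partial return, every comparison splits evenly, as if nobody cared. Under regret, a segment that goes both ways contains a mistake for everyone, so it loses to a segment that sits in the terminal state. The disagreement is visible.

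Our contributions are as follows.

1. We extend the theorem of Knox et al., with no added assumption on the task, noise or segment length, to the policies on which a population agrees (Section 3.1).
2. Our main theorem identifies a disagreeing population with unknown rewards, discount factors and links, up to mirror pairs. This ambiguity cannot be removed (Section 3.2).
3. We cover episodic tasks with restarts, allowing undiscounted and noiseless annotators and unbounded rewards (Section 3.3).
4. We determine the order of the segment length needed for $K$ annotators (Section 3.4).
5. We show that partial return does not identify populations (Section 3.5).

## 2 Preference models for populations of annotators

A task is a finite MDP without a reward function. It has states $S$, action sets $A(s)$ and a transition function. It may have a terminal state $\bot$, which is absorbing, gives zero reward and has a single action.

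### 2.1 Reward learning from pooled preferences

**Segments.** A segment of length $n$ is a sequence $\sigma=(s_0,a_0,\dots,s_n)$ whose steps have positive probability. Compared segments have equal length. In a task **with restarts**, a segment may also step from $\bot$ to any state, so it can show several episodes separated by idle steps. Restarts affect only what is displayed, and values remain those of the episodic task. Christiano et al. (2017) also run episodes together.

**Annotators.** An annotator $\theta$ has a reward function $r$, a discount factor $\gamma$ and preference probabilities $P_\theta(\sigma\succ\sigma')=1-P_\theta(\sigma'\succ\sigma)$. Their **regret table** is the negated optimal advantage,
$$c(s,a)=V^*(s)-Q^*(s,a).$$
It belongs to the cone
$$\mathcal C=\{c\ge 0:\ \min_a c(s,a)=0\text{ for every }s\}.$$
Every $c\in\mathcal C$ is the table of the reward $-c$. As in Knox et al., the set $\Pi^*$ of optimal policies consists of the policies that use only zeros of $c$. An annotator with $c=0$ is **indifferent**. We write $\|c\|$ for the largest entry of $c$.

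**Pooled preferences.** A **population** is a probability measure $\mu$ on annotators, with all quantities attached to $\theta$ measurable. Each label comes from a fresh, anonymous draw from $\mu$. Infinite data therefore reveal only
$$\bar P_\mu(\sigma\succ\sigma')=\int P_\theta(\sigma\succ\sigma')\,d\mu(\theta).$$

### 2.2 Choice of preference model: partial return and regret

**Regret.** The regret of a segment is $\rho_\theta(\sigma)=\sum_{t<n}\gamma^t c(s_t,a_t)$. An annotator is **sign-consistent** if $P_\theta(\sigma\succ\sigma')-\frac12$ has the same sign as $\rho_\theta(\sigma')-\rho_\theta(\sigma)$. This is the hypothesis of Knox et al.'s theorem. The annotator has **link** $f_\theta$ if
$$2P_\theta(\sigma\succ\sigma')-1=f_\theta\big(\rho_\theta(\sigma')-\rho_\theta(\sigma)\big),\tag{1}$$
where $f_\theta$ is odd, is positive on $(0,\infty)$ and tends to $1$ at $+\infty$. The Boltzmann link is $\tanh(u/2)$, with any temperature absorbed into $c$. The noiseless link is $\operatorname{sign}u$.

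**Partial return.** This model replaces $\rho_\theta$ in (1) by the negated discounted sum of rewards along the segment.

## 3 Theoretical comparison

**Definition 3.1 (An identified feature).** Two populations **agree** on a set of segment pairs if their pooled probabilities coincide on it. A feature of a population is **identified** within a class if populations in that class that agree always share the feature.

Expected cross-entropy is minimized exactly by the populations that agree with the true one. So when each population consists of one annotator and the feature is $\Pi^*$, this is the notion used by Knox et al. In the proofs, $\nu=\mu-\mu'$ denotes the difference of two populations that agree.

### 3.1 The regret preference model identifies a consensus under any noise.

A **consensus policy** is one that is optimal for almost every annotator.

**Proposition 3.2.** Fix any task and any $n\ge1$. Among populations of sign-consistent annotators that have a consensus policy, comparisons of length $n$ identify the set of consensus policies.

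A single annotator always has a consensus policy, so this contains the theorem of Knox et al. The proof adapts theirs.

**Proof.** Let $O$ be the set of pairs $(s,a)$ with $c(s,a)=0$ almost surely. Every state has an action in $O$, and the consensus policies are those supported on $O$. Each pair in $O$ therefore begins an $n$-step segment whose regret is almost surely zero. No segment beats it with pooled probability above $\frac12$. It does beat, with probability above $\frac12$, every segment whose first pair is outside $O$. Hence $O$ is the set of first pairs of unbeaten segments. ∎

### 3.2 The regret preference model identifies a population up to mirror pairs.

We now allow arbitrary disagreement. Let $S_\circ$ be the set of nonterminal states, or all of $S$ if the task has restarts.

**Definition 3.3 (A recurrent task).** A task is **recurrent** if:

1. for some $D\ge1$, any two states of $S_\circ$ are joined by a segment of length exactly $D$;
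2. every action at a state of $S_\circ$ can lead to a state of $S_\circ$;
3. the terminal state, if there is one, is reachable from $S_\circ$.

Segments of every length at least $D$ then join any two states of $S_\circ$. Communicating aperiodic MDPs are recurrent. So are episodic tasks whose nonterminal states communicate aperiodically and in which no action terminates with certainty. With restarts, it suffices that $\bot$ be reachable from every state.

**Definition 3.4 (A regular population).** A population is **regular** if there are constants $0<\gamma_0\le\gamma_1<1$ and $B,\eta,M>0$ such that, almost surely:

- $\gamma\in[\gamma_0,\gamma_1]$ and $\|c\|\le B$;
- the annotator's link extends holomorphically to $|\operatorname{Im}u|<\eta$, with modulus at most $M$.

The population may be infinite, and its rewards, discount factors and links may be dependent in any way. Logistic, probit and Cauchy links may all occur together. The learner need not know the links or the constants.

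Call $c\neq0$ **level** if $\max_a c(s,a)=\|c\|$ at every state. Its **mirror** $c^\dagger=\|c\|-c$ is again a level table. Restrict $\mu$ to $\{c\ne0\}$, and let $\tilde\mu$ and $\bar\mu$ be the resulting distributions of $(\gamma,c)$ and $(\gamma,c/\|c\|)$, without renormalizing their mass. A signed measure is **mirror-symmetric** if it is concentrated on level tables and is invariant under $(\gamma,c)\mapsto(\gamma,c^\dagger)$.

**Theorem 3.5 (Populations are identified up to mirror pairs).** In a recurrent task, fix $s_\circ\in S_\circ$. Let $\mu$ and $\mu'$ be regular populations that agree on all pairs of equal-length segments starting at $s_\circ$.

- (a) The measure $\bar\mu-\bar\mu'$ is mirror-symmetric.
- (b) If all links are Boltzmann, then $\tilde\mu-\tilde\mu'$ is mirror-symmetric.
- (c) Conversely, any two Boltzmann populations for which $\tilde\mu-\tilde\mu'$ is mirror-symmetric agree on all pairs of equal-length segments.

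**Corollary 3.6.** Under the hypotheses of Theorem 3.5, suppose that either:

1. the task has a terminal state, or any other state with one action; or
2. $\mu$ has no indifferent annotators, and $\bar\mu$ is concentrated on a Borel set containing no pair $(\gamma,c),(\gamma,c^\dagger)$.

Then $\bar\mu=\bar\mu'$, and $\Pi^*$ has the same distribution under $\mu$ and $\mu'$. If all links are Boltzmann, then also $\tilde\mu=\tilde\mu'$.

The second condition places no restriction on $\mu'$. It holds for any single annotator who is not indifferent. In the Boltzmann case, the identity $V^*(s)-V^\pi(s)=\mathbb E_\pi\sum_t\gamma^tc(s_t,a_t)$ shows that the data also determine how every policy's loss is distributed across people.

We prove the theorem through three lemmas. Fix $L\ge3D+1$. A **loop** is a segment of length $L$ from $s_\circ$ to $s_\circ$. List the loops as $\ell_0,\dots,\ell_d$, and define
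$$g(\gamma,c)=\big(\rho(\ell_i)-\rho(\ell_0)\big)_{i=1}^d.$$
This vector is linear in $c$. The first lemma combines potential shaping (Ng et al., 1999) with the normalization that defines $\mathcal C$.

**Lemma 3.7.** For each $\gamma\in(0,1)$, the map $c\mapsto g(\gamma,c)$ is injective on $\mathcal C$. In particular, $g=0$ only if $c=0$.

**Proof.** Suppose $g(\gamma,c)=g(\gamma,c')$, and put $b=c-c'$. All loops have the same discounted $b$-sum. Let $s\in S_\circ$ and $D\le k\le L-D$. One common prefix turns all $k$-step segments from $s$ to $s_\circ$ into loops, so these segments share a discounted $b$-sum $U_k(s)$.

A segment of length $2D+1$ from $s$ to $s_\circ$ can be routed through $s_\circ$ after either $D+1$ or $D$ steps. Hence
$$U_{D+1}(s)+\gamma^{D+1}U_D(s_\circ)=U_D(s)+\gamma^DU_{D+1}(s_\circ),$$
and $U_{D+1}-U_D$ equals a constant $m$. For any step $(s,a,s')$ within $S_\circ$ we have $U_{D+1}(s)=b(s,a)+\gamma U_D(s')$. With $\Phi=U_D+m/(1-\gamma)$, this reads
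$$b(s,a)=\Phi(s)-\gamma\Phi(s').$$

Take $s$ maximizing $\Phi$, an action $a$ with $c(s,a)=0$, and a successor $s'\in S_\circ$. Then $b(s,a)\le0$, so $\max\Phi\le\gamma\max\Phi$ and $\Phi\le0$. Exchanging $c$ and $c'$ gives $\Phi\ge0$. Thus $b=0$ on $S_\circ$. Both tables vanish at $\bot$. ∎

The next lemma is the central step. Discounting keeps all observable regret differences bounded, and an annotator's discount factor is never observed. Nevertheless, the data determine how people with any given range of discount factors would answer arbitrary linear comparisons.

**Lemma 3.8.** Let $e,e'$ be equal-length segments starting at $s_\circ$. Put $h=\rho(e)-\rho(e')$ and $v=(g,h)$. For every Borel set $\Gamma$ and every $y\in\mathbb R^{d+1}$,
$$\int_{\gamma\in\Gamma}f_\theta(\langle y,v\rangle)\,d\nu=0.\tag{2}$$

**Proof.** Choose regularity constants that work for both populations, and write $\beta=\gamma^L$.

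*Step 1: continuation in time.* Fix indices $i_1,\dots,i_k\in\{1,\dots,d\}$ and signs $\epsilon_1,\dots,\epsilon_k$. Define
$$\Psi(z,w)=\int f_\theta\Big(\sum_{j=1}^k\epsilon_j\beta^{z_j}g_{i_j}+\beta^wh\Big)d\nu.$$
Suppose the $z_j$ are distinct nonnegative integers and $w$ is a larger integer. Build two segments from $w$ loops each, in slots $0,\dots,w-1$, followed by $e$ and $e'$ respectively. In slot $z_j$, give one segment $\ell_{i_j}$ and the other $\ell_0$, in the order specified by $\epsilon_j$. Use $\ell_0$ in all other slots. The regret difference is then the argument of $f_\theta$, so $\Psi(z,w)=0$.

For $R$ large, that argument has modulus below $\eta/2$ whenever all variables have real part above $R$. So $\Psi$ is bounded and holomorphic on this product of half-planes.

We use Blaschke's theorem, as in the usual proof of the Müntz–Szász theorem. It states that the zeros $\alpha_j$ of a nonzero bounded holomorphic function on the unit disc satisfy $\sum_j(1-|\alpha_j|)<\infty$ (Rudin, 1987, Theorem 15.23). Under the map $z\mapsto(z-R-1)/(z-R+1)$, it shows that a bounded holomorphic function on $\operatorname{Re}z>R$ that vanishes at all large integers is zero. Apply this first to $w$, and then to $z_k,\dots,z_1$ in turn. We get $\Psi=0$ on the product of half-planes.

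The vector $v$ is bounded and $\beta$ lies in a compact subinterval of $(0,1)$. Each real point therefore has a complex neighborhood on which the argument of $f_\theta$ stays in the strip, uniformly in $\theta$. Thus $\Psi$ is real-analytic on $\mathbb R^{k+1}$, and it vanishes there.

*Step 2: coefficients that depend on the discount factor.* The $z_j$ may now repeat. Consequently
$$\int f_\theta\big(\langle p(\beta),g\rangle+\beta^wh\big)\,d\nu=0\tag{3}$$
for every real $w$ and every vector $p$ of polynomials with integer coefficients.

Such polynomials are uniformly dense in the continuous functions on any compact subinterval of $(0,1)$, by a classical argument of Kantorovich. Extend the target $q$ continuously to $[0,1]$ with $q(0)=q(1)=0$. In its Bernstein polynomial, round each number $\binom Njq(j/N)$ down to an integer. This changes the polynomial by at most $\sum_{0<j<N}x^j(1-x)^{N-j}\le1/N$.

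By dominated convergence, (3) holds for continuous $p$. It then holds for bounded Borel $p$, since these are almost-everywhere limits of continuous functions.

*Step 3: isolating a range of discount factors.* Fix $w$ and put
$$H_\Gamma(x)=\int_{\gamma\in\Gamma}f_\theta\big(\langle x,g\rangle+\beta^wh\big)\,d\nu.$$
In (3), let $p$ equal $x$ when $\gamma\in\Gamma$ and $0$ otherwise. This gives $H_\Gamma(x)=-H_{\Gamma^c}(0)$, so $H_\Gamma$ is constant.

By Fubini's theorem, some $x$ satisfies $\langle x,g\rangle\ne0$ for $|\nu|$-almost every annotator with $g\neq0$. When $g=0$, Lemma 3.7 gives $c=0$, and the integrand vanishes. Therefore
$$\lim_{t\to\pm\infty}H_\Gamma(tx)=\pm\int_{\gamma\in\Gamma}\operatorname{sign}\langle x,g\rangle\,d\nu.$$
The constant equals its own negative, so $H_\Gamma=0$ for all $\Gamma$ and $w$.

Summing over a finite partition of $\Gamma$, we may let $w$ be a simple function of $\gamma$. Passing to a limit, we may take $w=\log\lambda/\log\beta$ for any $\lambda>0$. This proves (2) for $y=(x,\lambda)$. Oddness and continuity of the links give the remaining $y$. ∎

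The third lemma is the moment argument used by Fox et al. (2012).

**Lemma 3.9.** Let $\kappa$ be a compactly supported finite signed measure on a Euclidean space. Let $\varphi(u)$ be $\tanh(u/2)$ or $\operatorname{erf}(u/\sqrt2)$. If $\int\varphi(\langle y,v\rangle)\,d\kappa(v)=0$ for all $y$, then $\kappa$ is invariant under $v\mapsto-v$.

**Proof.** Every odd Taylor coefficient of $\varphi$ is nonzero. Expanding at $y=0$ shows that all moments of odd degree vanish. So $\kappa$ and its reflection integrate every polynomial equally, and they coincide by the Weierstrass theorem. ∎

**Proof of Theorem 3.5.** Fix $e,e'$, and restrict throughout to $c\ne0$, which is equivalent to $v\ne0$.

For (b), Lemmas 3.8 and 3.9 apply to each $\Gamma$. They show that the image of $\nu$ under $J=(\gamma,v)$ is invariant under negating $v$.

For (a), replace $y$ by $ty$ in (2) and let $t\to\infty$. The unknown links become $\operatorname{sign}\langle y,v/|v|\rangle$. Next replace $y$ by $y+Y$, with $Y$ standard Gaussian, and take expectations. This gives
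$$\int_{\gamma\in\Gamma}\operatorname{erf}\big(\langle y,v/|v|\rangle/\sqrt2\big)\,d\nu=0.$$
By Lemma 3.9, the image of $\nu$ under $J=(\gamma,v/|v|)$ is invariant under negating the second component. This is the familiar fact that half-spaces determine the odd part of a measure on the sphere (Gautier and Kitamura, 2013). It remains to show that regret leaves almost no room for an even part.

Let $\xi$ be $\bar\mu-\bar\mu'$ in (a) and $\tilde\mu-\tilde\mu'$ in (b). Regard $J$ as a map on the corresponding $\sigma$-compact set of pairs $(\gamma,c)$. It is continuous, and it is injective by Lemma 3.7 and homogeneity. The image of $\xi$ is concentrated on the range of $J$. By symmetry it is also concentrated on the reflected range. Hence, for $|\xi|$-almost every $(\gamma,c)$, there is $c'\in\mathcal C$ with
$$g(\gamma,c')=-g(\gamma,c),\qquad h(\gamma,c')=-h(\gamma,c).$$
In (a) we have rescaled $c'$ to obtain these equalities.

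There are countably many pairs $e,e'$. By Lemma 3.7, the first equality forces the same $c'$ for all of them. So, almost everywhere, $b=c+c'$ has equal discounted sums on any two equal-length segments from $s_\circ$.

Take any two pairs $(s,a)$ and $(s',a')$. Every state, including $\bot$, is reachable from $s_\circ$ in exactly $D+1$ steps. Choose such segments to $s$ and $s'$, and extend them by $a$ and $a'$. The $b$-sums are equal both before and after the extension, so $b(s,a)=b(s',a')$. Thus $b$ is constant. Since $c'=b-c$ has minimum zero at every state, $c$ is level and $c'=c^\dagger$.

So $\xi$ is concentrated on level tables. There $J$ carries mirroring to negation, and injectivity shows that $\xi$ is invariant under mirroring. This proves (a) and (b).

For (c), mirroring negates the regret difference of any two equal-length segments. The link is odd, so it integrates to zero against a mirror-symmetric measure. Indifferent annotators contribute zero. ∎

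**Proof of Corollary 3.6.** In the first case there are no level tables, so every mirror-symmetric measure is zero.

In the second case, the positive part of $\bar\mu-\bar\mu'$ is mirror-symmetric and is dominated by $\bar\mu$. It is therefore concentrated on the intersection of the given set with its mirror image, which is empty. So $\bar\mu\le\bar\mu'$. Since $\bar\mu$ has mass one, the two measures are equal. The same argument applies to $\tilde\mu-\tilde\mu'$ under Boltzmann links.

Finally, $\Pi^*$ depends only on $c/\|c\|$, and indifferent annotators account for any remaining mass. ∎

### 3.3 With restarts, undiscounted and noiseless annotators are also identified.

The default setting of Knox et al. is undiscounted and episodic, and they also consider noiseless labels. Restarts let us treat these cases by using the nonnegativity of regret. An **episode** is a segment without restarts that ends at $\bot$.

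**Theorem 3.10.** Consider a task with restarts, and fix $\alpha\in(0,\pi/2)$ and $M>0$. Consider the populations in which, almost surely:

- $\gamma\in(0,1]$, and a zero-regret episode starts at every state;
- the restriction of the link to $(0,\infty)$ extends holomorphically to the sector $\Sigma=\{u\neq0:|\arg u|<\alpha\}$, with modulus at most $M$.

Within this class, the distribution of $\Pi^*$ is identified.

Rewards may be unbounded, and discount factors may accumulate at $0$ and $1$. With $\alpha=\pi/4$ and $M=2$, the class includes the Boltzmann link at every temperature. It also includes the noiseless link, whose extension is the constant $1$.

**Proof.** Join episodes $\tau_1,\dots,\tau_k$ by restarts into a segment $\tau$ from $\bot$ to $\bot$. Put $\rho=\rho_\theta(\tau)$ and $\beta=\gamma^{|\tau|}$. Then $\rho=0$ exactly when every $\tau_i$ has zero regret.

Fix $m\ge1$ and an integer $N>m/\sin\alpha$. Let $u_0=\sum_{t<N}\beta^t$, so that $u_0\ge\max(1,N\beta^N)$. Define
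$$\Psi(z)=\int_{\rho>0}f_\theta\Big(\rho\Big[u_0+\sum_{j=1}^m\beta^{z_j}\Big]\Big)d\nu.$$
If every $\operatorname{Re}z_j>N$, the sum has modulus at most $m\beta^N<u_0\sin\alpha$. The bracket then lies in $\Sigma$, so $\Psi$ is bounded and holomorphic on this domain.

For distinct integers $z_j>N$, place $\tau$ in slots $0,\dots,N-1,z_1,\dots,z_m$ and idle in the other slots. Comparing this segment with an idle one gives $\Psi(z)=0$. Blaschke's theorem, applied to each variable, gives $\Psi=0$ on the whole domain.

Now let $\psi(z)=\int_{\rho>0}f_\theta(\rho[u_0+m\beta^z])\,d\nu$. We claim that $\psi$ is analytic near each $x>0$. Choose $\delta<x/2$ so small that $e^{-\alpha x/(2\delta)}<(\sin\alpha)/m$, and let $|z-x|<\delta$. If $|\log\beta|\le\alpha/\delta$, then $\beta^z\in\Sigma$. Otherwise $m|\beta^z|<\sin\alpha$. In both cases $u_0+m\beta^z\in\Sigma$, which proves the claim.

Since $\psi$ vanishes on $(N,\infty)$, it vanishes at $z=1$. There the argument of the link is at least $m\beta\rho$. Letting $m\to\infty$ gives $\nu(\rho>0)=0$.

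So the two populations give equal probability to each event "$\tau_1,\dots,\tau_k$ all have zero regret". These events are closed under intersection, so they determine the distribution of the set of zero-regret episodes. That set determines $\Pi^*$, because $c(s,a)=0$ exactly when a zero-regret episode begins with $(s,a)$. ∎

### 3.4 Logarithmic segment length is necessary and sufficient for $K$ annotators.

Fix a recurrent task and a known $\gamma\in(0,1)$. Choose $L\ge3D+1$ with $\beta=\gamma^L\le1/3$. With restarts, take $s_\circ=\bot$ and let $\ell_0$ be the idle loop. Call two tables, possibly equal, **opposed** if $g(\gamma,c')=-g(\gamma,c)$. A **$(K,B)$-population** has discount factor $\gamma$, Boltzmann links, and at most $K$ tables, each of norm at most $B$.

**Theorem 3.11.** There is a constant $C$, depending only on the task and $\gamma$, such that the following hold for all $K,B\ge1$.

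- (a) Let $n\ge C\log(2KB)$, and let two $(K,B)$-populations $\mu,\mu'$ agree on all pairs of length $n$. Suppose that the task has restarts, or that $\mu$ has no opposed tables. Then $c$ has the same distribution under $\mu$ and $\mu'$.
- (b) Suppose some state has at least two actions and $1\le n\le\log_3K$. Then two $(K,B)$-populations agree on all pairs of length at most $n$ but have different distributions of $\Pi^*$. One of them has no opposed tables.

Part (a) requires no separation between the tables and no lower bound on their weights. Its proof uses a power-sum estimate in the manner of Turán (1984).

**Proof of (a).** Put $m=2K$ and write $\nu=\sum_{k\le m}\nu_k\delta_{c_k}$, allowing zero weights. Let $G=1+dLB$ and $u_k=g(\gamma,c_k)/G$, so that $\|u_k\|_1\le1$.

*A grid of comparisons.* Let $I=\lceil\log_2(4m)\rceil$. For $i=1,\dots,d$, define
$$X_i=\Big\{\tfrac12\sum_{j<I}\epsilon_j\beta^{(i-1)I+j}:\ \epsilon\in\{0,1\}^I\Big\}\subset[0,1].$$
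Since $\beta\le1/3$, each $X_i$ has at least $4m$ points, separated by at least $\delta=\beta^{dI}/4$. Let $t_0$ be the least nonnegative integer for which
$$\zeta:=G\beta^{t_0}\le(\delta/4)^{2d}/12.$$
Then $(t_0+dI)L\le C\log(2KB)$ for a suitable $C$.

Build two segments that start with $t_0$ common loops. In the next $dI$ slots, the first uses $\ell_i$ or $\ell_0$ according to the digits of $x_i\in X_i$, and the second uses $\ell_0$. Extend both to length $n$ in the same way. Their regret difference is $2\beta^{t_0}\langle x,g\rangle$. Hence
$$\sum_k\nu_k\tanh(\zeta\langle x,u_k\rangle)=0\qquad\text{for all }x\in X_1\times\dots\times X_d.\tag{4}$$

*Low moments control high moments.* Let $p_i(x)=\sum_k\nu_k\langle x,u_k\rangle^{2i+1}$. Write $\|\cdot\|_*$ for the supremum norm on the complex unit polydisc, and put $N=\max_{i<m}\|p_i\|_*$.

Fix $x$ in the polydisc and let $\lambda_k=\langle x,u_k\rangle^2$, so that $|\lambda_k|\le1$. By Newton interpolation, the remainder of $Z^i$ modulo $\prod_{k\le m}(Z-\lambda_k)$ is
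$$\sum_{l<m}\mathsf h_{i-l}(\lambda_1,\dots,\lambda_{l+1})\prod_{k\le l}(Z-\lambda_k).$$
Here $\mathsf h_{i-l}$ is the complete homogeneous symmetric polynomial, which has $\binom il$ monomials. The absolute values of the remainder's coefficients therefore sum to at most $\sum_l\binom il2^l\le3^i$. Evaluating at each $\lambda_k$ expresses $p_i(x)$ through $p_0(x),\dots,p_{m-1}(x)$, and gives
$$\|p_i\|_*\le3^iN\qquad\text{for all }i.\tag{5}$$

*The low moments vanish.* Write $\tanh u=\sum_i\omega_iu^{2i+1}$. The standard formula $|\omega_i|=2(2/\pi)^{2i+2}\sum_{j\text{ odd}}j^{-2i-2}$ gives $4^{-i}\le|\omega_i|\le1$. Let
$$Q=\sum_{i<2m}\omega_i\zeta^{2i+1}p_i,$$
a polynomial of degree below $4m$. By (4) and (5), $|Q|\le2\zeta N(3\zeta^2)^{2m}$ on the grid.

Interpolate $Q$ at $4m$ points of each $X_i$. Each univariate Lagrange basis polynomial is bounded by $(2/\delta)^{4m-1}$ on the unit disc. Hence
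$$\|Q\|_*\le(4/\delta)^{4md}\cdot2\zeta N(3\zeta^2)^{2m}.$$
By Cauchy's estimate, each homogeneous part of $Q$ has norm at most $\|Q\|_*$. So $\|Q\|_*\ge\zeta(\zeta^2/4)^mN$. Combining the two bounds,
$$N\le2N\big(36\zeta^2(4/\delta)^{4d}\big)^m\le2N4^{-m}.$$
Thus $N=0$, and every $p_i$ vanishes by (5). As in Lemma 3.9, the image $\kappa$ of $\nu$ under $g$ is symmetric about the origin. It has total mass zero.

With restarts, $g\ge0$ in every coordinate. So $\kappa$ is concentrated at the origin, and it vanishes. If $\mu$ has no opposed tables, the positive part of $\kappa$ is symmetric and dominated by the image of $\mu$. It is therefore zero, and again $\kappa=0$. Lemma 3.7 now gives $\nu=0$. ∎

**Proof of (b).** Let $a$ be one of at least two actions at $s$. Consider the tables $c_t=t\mathbf 1_{(s,a)}$ for $t\in[0,B]$. Every regret difference between segments of length at most $n$ has the form $tx$, where $x=\sum_{j<n}\epsilon_j\gamma^j$ and $\epsilon_j\in\{-1,0,1\}$.

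The functions $t\mapsto\tanh(tx/2)$, together with the constant $1$, span a space $W$ of continuous functions of dimension at most $(3^n+1)/2$. The indicator $\chi$ of $\{0\}$ is not in $W$. Choose $\dim W+1\le3^n$ points at which a basis of $W$, together with $\chi$, has an invertible evaluation matrix. There is then a signed measure on these points that annihilates $W$ but not $\chi$.

Its positive and negative parts have equal mass. After normalization they are two $(K,B)$-populations that agree on all the comparisons. Exactly one of them contains indifferent annotators, so their distributions of $\Pi^*$ differ. The other consists of positive multiples of one nonzero table, and it has no opposed tables by Lemma 3.7. ∎

### 3.5 The partial return preference model does not identify populations.

**Proposition 3.12.** Consider any task in which some state has at least two actions. Under partial return, the distribution of $\Pi^*$ is not identified. This holds even with two annotators, a known $\gamma\in(0,1)$, Boltzmann links and segments of all lengths.

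**Proof.** Choose $r$ for which not every policy is optimal. An equal mixture of $r$ and $-r$ has pooled probability $\frac12$ on every pair, because the link is odd. So does the population with $r=0$, for which every policy is optimal. ∎

Under partial return, every reward function has a partner that cancels it. Theorem 3.5 shows that under regret, only level tables can take part in such a cancellation.

## 4 Conclusion

The identifiability of the regret preference model extends from one annotator to a population. In recurrent tasks that can terminate, one anonymous label per person determines what share of a regular population holds each set of optimal policies. The learner needs no knowledge of their discount factors or links. In other recurrent tasks, mirror pairs are the only obstruction. For finitely many Boltzmann annotators with a known discount factor, the required segment length is logarithmic in their number, under the conditions of Theorem 3.11.

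## Appendix A Limitations

Theorem 3.5 assumes more about segment lengths, links and tasks than the single-annotator theorem does. Some restriction of each kind is unavoidable.

**Bounded lengths do not suffice for arbitrary populations.** This follows from Theorem 3.11(b).

**Analyticity cannot be replaced by smoothness.** Take a smooth, strictly increasing link that is linear on $[-B/(1-\gamma),\,B/(1-\gamma)]$, and a table with $0<2\|c\|\le B$. The single annotator $c$ agrees on all pairs with an equal mixture of $0$ and $2c$. Their distributions of $\Pi^*$ differ.

**The second condition of Definition 3.3 cannot be dropped.** Take one nonterminal state with a looping action and three terminating actions, without restarts. Give the loop regret $0$ and the terminating actions regrets $b\in\{0,1\}^3$. Each comparison involves at most two coordinates of $b$. The uniform distributions on the vectors of even and of odd parity have the same two-coordinate marginals, so these populations agree on all pairs. They have no set of optimal policies in common.

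Like the theorem of Knox et al., our results concern exact preference probabilities and give no bound on the number of labels. We also leave open whether Theorem 3.11 extends to unknown, heterogeneous discount factors.
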